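# A NONMONOTONE LINE SEARCH AND THE POLYNOMIAL COMPLEXITY OF DAMPED VARIABLE METRIC METHODS FOR CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a nonmonotone line search that never backtracks: the trial step is lengthened until the Wolfe curvature condition holds. The directions come from strongly damped and scaled BFGS or DFP updates, a family that contains Shor's r-algorithm. For every convex function on $\Re^n$, smooth or not, with a minimizer in a known ellipsoid, the best function value converges R-linearly at a rate that is independent of the function. With damping parameter $\theta=1/(1100n)$ and trial steps of prescribed length, the error falls by the factor $\epsilon$, relative to the variation of the function on that ellipsoid, in $O(n^2\log(1/\epsilon))$ iterations. With a fixed $\theta\le 1/300$ and trial steps computed from an auxiliary ellipsoid, the bound is $O(\theta^{-1}n^3\log(1/\epsilon))$. We also exhibit a convex valley in the plane, of steepness $a$, where the r-algorithm needs $\Omega(\sqrt a)$ iterations under the monotone, Grippo–Lampariello–Lucidi, and Zhang–Hager Wolfe conditions, but only $O(\log a)$ with the new line search. The undamped BFGS method is not covered.

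**Key words.** nonmonotone line search, variable metric method, damped BFGS update, r-algorithm, R-linear convergence, nonsmooth convex optimization

**AMS subject classifications.** 90C25, 90C53, 90C60, 65K05

## 1. Introduction.

This paper concerns line search methods for the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where $f:\Re^n\to\Re$ is convex and attains its minimum $f^*$ at a point $x^*$. At each $x$ we can evaluate $f(x)$ and a subgradient $g(x)$, a column vector. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A variable metric method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,$$

where $H_k$ is symmetric and positive definite. The stepsize is usually required to satisfy

$$f(x_k+\alpha_kd_k)\le C_k+\delta\alpha_kg_k^{\mathsf T}d_k, \tag{1.2}$$

$$g(x_k+\alpha_kd_k)^{\mathsf T}d_k\ge\sigma g_k^{\mathsf T}d_k, \tag{1.3}$$

with $0<\delta<\sigma<1$. The reference value $C_k$ equals $f_k$ in a monotone search. It is a maximum of recent function values in the scheme of Grippo, Lampariello, and Lucidi [6], and a weighted average of all earlier values in the scheme of Zhang and Hager [21].

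A principal reason for allowing $f$ to increase is that monotone methods make slow progress in narrow curved valleys. Zhang and Hager found that their average improves a quasi-Newton code, and, following Dai [5], they proved R-linear convergence for smooth, strongly convex functions. Their rate depends on the condition number and on an assumed relation between $d_k$ and $g_k$. Moreover, their estimate is best in the monotone case. This leaves a basic question unanswered: can a nonmonotone line search free a variable metric method from the conditioning of the problem?

The theory of variable metric methods does not settle the question. Powell [13] proved that BFGS converges for smooth convex functions. The explicit global rates in [8, 9] require smoothness together with strong convexity or self-concordance. For nonsmooth functions, Lewis and Overton [10] observed linear convergence in experiments. However, Xie [19] gives convex examples where BFGS with an Armijo–Wolfe search fails, and the rate can be arbitrarily slow when it succeeds [22]. Variants that aggregate subgradients or damp the update are globally convergent [4, 11], but we know of no function-independent rate for them. For the r-algorithm of Shor and Zhurbenko [17], the known results concern special classes of functions or idealized variants [3, 7, 16]. We know of no complexity bound for it on general convex functions.

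We answer the question affirmatively for damped updates. The line search keeps (1.3) and replaces (1.2) by a lower bound on the step. To state it, let $B_k=H_k^{-1}$ and

$$\|v\|_k=(v^{\mathsf T}B_kv)^{1/2},\qquad |g|_k=(g^{\mathsf T}H_kg)^{1/2},\qquad \hat g_k=g_k/|g_k|_k .$$

The inverse BFGS and DFP updates of $H$ by a pair $(p,y)$ are

$$\mathrm{BFGS}(H,p,y)=\Big(I-\frac{py^{\mathsf T}}{p^{\mathsf T}y}\Big)H\Big(I-\frac{yp^{\mathsf T}}{p^{\mathsf T}y}\Big)+\frac{pp^{\mathsf T}}{p^{\mathsf T}y},\qquad
\mathrm{DFP}(H,p,y)=H-\frac{Hyy^{\mathsf T}H}{y^{\mathsf T}Hy}+\frac{pp^{\mathsf T}}{p^{\mathsf T}y}.$$

**Forward Line Search Algorithm (FLSA).**

- **Initialization:** Choose $x_0$, a positive definite $H_0$, and a damping parameter $\theta\in(0,1/200]$. Set $\sigma=3/5$, $\rho=11/10$, and $k=0$.
- **Convergence test:** Stop if $g_k=0$.
- **Line search update:** Given a trial step $\bar\alpha_k>0$, set $x_{k+1}=x_k+\alpha_kd_k$, where $d_k=-H_kg_k$, $\alpha_k=\bar\alpha_k\rho^{h_k}$, and $h_k$ is the smallest nonnegative integer for which (1.3) holds.
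- **Metric update:** Let $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $t_k=\|s_k\|_k=\alpha_k|g_k|_k$. Choose any $\varphi_k\in[0,1]$ and $\tau_k\in[0,\,|y_k|_k/(2t_k)]$, and set

$$p_k=\theta\tau_ks_k+(1-\theta)H_ky_k,\qquad H_{k+1}=\varphi_k\,\mathrm{BFGS}(H_k,p_k,y_k)+(1-\varphi_k)\,\mathrm{DFP}(H_k,p_k,y_k). \tag{1.4}$$

  Increase $k$ by one and repeat from the convergence test.

Suppose that $\tau_k>0$, and let $\tilde H=H_k/\tau_k$. Then $H_{k+1}/\tau_k$ is the update of $\tilde H$ with $s_k$ replaced by $\theta s_k+(1-\theta)\tilde Hy_k$. Thus (1.4) combines the scaling of Oren and Luenberger [12] with the inverse form of Powell's damping [14]. If $\tau_k=0$, then for every $\varphi_k$,

$$H_{k+1}=H_k-\theta\,\frac{H_ky_ky_k^{\mathsf T}H_k}{y_k^{\mathsf T}H_ky_k}. \tag{1.5}$$

This is the r-algorithm with dilation coefficient $(1-\theta)^{-1/2}$. Searching only in the forward direction is also customary in implementations of that method [16].

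We assume that a radius $R_0$ is known for which $x^*$ lies in $\mathcal E_0=\{x:\|x-x_0\|_0\le R_0\}$, and we put

$$V=\max_{x\in\mathcal E_0}f(x)-f^*,\qquad \epsilon_N=\min_{0\le k\le N}f_k-f^*.$$

Our first result is that for $\theta=1/(1100n)$ and an explicit sequence of trial steps,

$$\epsilon_N\le 46\,V\exp\Big(-\frac{N}{8800\,n^2}\Big).$$

Our second result is a polynomial bound for any fixed $\theta\le1/300$, using an adaptive trial step. Neither requires smoothness, strong convexity, or an assumption on the directions. Our third result is that, for the update (1.5), none of the three reference values above permits a rate independent of $f$.

Rates of this kind are known for other methods. The ellipsoid method [2, 16, 20] needs $O(n^2\log(1/\epsilon))$ iterations, with a much smaller constant, and Vaidya's method [18] needs $O(n\log(1/\epsilon))$. We borrow the volume argument of the ellipsoid method; see [15] for a general treatment of methods that dilate space along the subgradient. What is new is that such a rate holds when the iterates satisfy a Wolfe curvature condition and the metric is built from gradient differences by the classical formulas.

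We first check that the algorithm is well defined, and that a long step is taken only when the good points are far away.

**Lemma 1.1.** *If $H_k$ is positive definite and $g_k\neq0$, then $h_k$ is finite and $H_{k+1}$ is positive definite. Moreover, if $f(z)-f^*\le(f_k-f^*)/45$, then*

$$\hat g_k^{\mathsf T}(x_k-z)\ge0,\qquad\text{and}\qquad \hat g_k^{\mathsf T}(x_k-z)\ge\tfrac8{15}t_k\quad\text{when }h_k\ge1. \tag{1.6}$$

*Proof.* If (1.3) fails for a stepsize $\alpha$, then convexity gives

$$f^*\le f(x_k+\alpha d_k)\le f_k+\alpha\,g(x_k+\alpha d_k)^{\mathsf T}d_k<f_k-\sigma\alpha|g_k|_k^2. \tag{1.7}$$

Hence (1.3) holds for all large $\alpha$, and $h_k$ is finite. By (1.3), $s_k^{\mathsf T}y_k>0$. Therefore $p_k^{\mathsf T}y_k>0$, and both updates in (1.4) are positive definite.

For the given $z$, we have $g_k^{\mathsf T}(x_k-z)\ge f_k-f(z)\ge\frac{44}{45}(f_k-f^*)\ge0$. If $h_k\ge1$, then (1.7) applies with $\alpha=\alpha_k/\rho$ and yields $f_k-f^*\ge\frac6{11}t_k|g_k|_k$. Since $\frac{44}{45}\cdot\frac6{11}=\frac8{15}$, we obtain (1.6). $\square$

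Section 2 estimates the change in the metric during one iteration. Section 3 contains the two linear convergence theorems. Section 4 gives the lower bound for line searches based on (1.2).

## 2. Growth of the metric.

Here and in section 3, $\kappa=16\theta$. The next lemma takes the place of the direction assumption in [5, 21]. It contains everything that we use about the update.

**Lemma 2.1.** *If $g_k$ and $g_{k+1}$ are nonzero, then*

$$B_{k+1}\preceq B_k+\kappa\big(\hat g_k\hat g_k^{\mathsf T}+\hat g_{k+1}\hat g_{k+1}^{\mathsf T}\big), \tag{2.1}$$

$$\det B_{k+1}\ge e^{\theta/2}\det B_k. \tag{2.2}$$

*Proof.* The algorithm and both claims are invariant under linear changes of variables. We may therefore take $H_k=I$, and we write $|\cdot|$ for the Euclidean norm. The updates do not change when $p_k$ and $y_k$ are divided by $|y_k|$. After this division, the pair is

$$y=y_k/|y_k|,\qquad p=(1-\theta)y-\theta r\hat g_k,\qquad r=\tau_kt_k/|y_k|\in[0,\tfrac12].$$

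Let $\chi=-\hat g_k^{\mathsf T}y\in(0,1]$. Then $p=\pi y+m$, where $m$ is orthogonal to $y$ and

$$\pi=1-\theta+\theta r\chi\in[1-\theta,1],\qquad m=-\theta r(\hat g_k+\chi y),\qquad |m|^2=\theta^2r^2(1-\chi^2)\le\theta^2/4 .$$

The matrix $H_{k+1}$ is the identity on the orthogonal complement of $y$ and $m$. In the basis $y$, $m/|m|$, it is

$$\begin{pmatrix}\pi&|m|\\ |m|&1+|m|^2/\pi+\varphi_k|m|^2/\pi^2\end{pmatrix}. \tag{2.3}$$

(If $m=0$, only the entry $\pi$ is present.) Since $\theta r(1+\chi)\le\pi$, we have $|m|^2/\pi\le\theta r(1-\chi)$. Hence

$$\det H_{k+1}=\pi+\varphi_k|m|^2/\pi\le1-\theta+\theta r\le e^{-\theta/2},$$

which is (2.2). The row sums of (2.3) are at most $1+\theta$, so

$$H_{k+1}\preceq(1+\theta)H_k. \tag{2.4}$$

To prove (2.1), fix a vector $v$ and put

$$Y=y^{\mathsf T}v,\qquad S=\hat g_k^{\mathsf T}v,\qquad U=g_{k+1}^{\mathsf T}v/|g_{k+1}|.$$

The inverse of (2.3) is largest when $\varphi_k=0$. Inverting in that case and using $m^{\mathsf T}v=-\theta r(S+\chi Y)$, we find

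$$\begin{aligned}v^{\mathsf T}B_{k+1}v-|v|^2&\le\Big(\frac{1-\pi}{\pi}+\frac{|m|^2}{\pi^2}\Big)Y^2-\frac2\pi Y\,m^{\mathsf T}v\\&=\frac\theta\pi\Big[\Big(1+r\chi+\frac{|m|^2}{\theta\pi}\Big)Y^2+2rYS\Big]\le\frac\theta\pi\big(1.51\,Y^2+|YS|\big).\end{aligned} \tag{2.5}$$

We now use the curvature condition. Write $g_{k+1}=\mu g_k+g^\perp$ with $g^\perp$ orthogonal to $g_k$. By (1.3), $\mu\le3/5$. Thus $1-\mu\ge2/5$ and $|\mu|\le\frac32(1-\mu)$. Since $|y_k|^2=(1-\mu)^2|g_k|^2+|g^\perp|^2$, it follows that

$$|g_k|\le\tfrac52|y_k|\qquad\text{and}\qquad|g_{k+1}|\le\tfrac32|y_k|.$$

Consequently, $|Y|\le\frac32|U|+\frac52|S|$. This implies $Y^2\le8.5(U^2+S^2)$ and $|YS|\le2.92(U^2+S^2)$. By (2.4), $U^2\le(1+\theta)(\hat g_{k+1}^{\mathsf T}v)^2$. The right side of (2.5) is therefore at most

$$15.76\,\theta\,\frac{1+\theta}{1-\theta}\Big[(\hat g_k^{\mathsf T}v)^2+(\hat g_{k+1}^{\mathsf T}v)^2\Big].$$

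The coefficient is less than $16\theta$ because $\theta\le1/200$. $\square$

**Corollary 2.2.** *Under the same assumption, let $z\in\Re^n$ and $u_j=\hat g_j^{\mathsf T}(x_j-z)$ for $j=k,k+1$. Then*

$$\|x_{k+1}-z\|_k^2=\|x_k-z\|_k^2-u_k^2+(u_k-t_k)^2, \tag{2.6}$$

$$\|x_{k+1}-z\|_{k+1}^2\le\|x_k-z\|_k^2-u_k^2+(1+\kappa)(u_k-t_k)^2+\kappa u_{k+1}^2. \tag{2.7}$$

*Proof.* Since $s_k=-t_kH_k\hat g_k$, we have (2.6) and $\hat g_k^{\mathsf T}(x_{k+1}-z)=u_k-t_k$. Now apply (2.1) to the vector $x_{k+1}-z$. $\square$

These estimates explain why short steps must be forbidden. The metric update may add about $2\kappa u_k^2$ to the squared error, while the step removes $2t_ku_k-t_k^2$. If $0\le u_k\le R$, a step of length $\kappa R$ pays for the update, and the net loss is about $\kappa^2R^2$. This loss is of second order in $\theta$, whereas the gain (2.2) is of first order. A step of this length need not decrease $f$.

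## 3. Linear convergence.

In the proofs below we may assume that $\epsilon_N>0$, so that $g_k\ne0$ for $k\le N$. We compare the iterates with the points of

$$Z_N=x^*+\frac{\epsilon_N}{45V}(\mathcal E_0-x^*)\subset\mathcal E_0 .$$

By convexity, $f(z)-f^*\le\epsilon_N/45$ on $Z_N$. Hence (1.6) holds for every $z\in Z_N$ and $k\le N$. Also,

$$\epsilon_N=45V\,(\operatorname{vol}Z_N/\operatorname{vol}\mathcal E_0)^{1/n}. \tag{3.1}$$

**Theorem 3.1.** *Suppose that $f$ is convex, $\mathcal E_0$ contains a minimizer, $0<\theta\le1/(1100n)$, and the trial steps are*

$$\bar\alpha_k=\frac{16\,\theta R_k}{|g_k|_k},\qquad R_k=R_0\exp\Big(\frac{\theta k}{8n}\Big). \tag{3.2}$$

*Then for all admissible choices of $\varphi_k$ and $\tau_k$, and for every $N$, the iterates of the FLSA satisfy*

$$\epsilon_N\le46\,V\exp\Big(-\frac{\theta N}{8n}\Big). \tag{3.3}$$

*Each line search uses at most $1+\log_\rho(1/(8\theta))$ subgradient evaluations.*

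*Proof.* Fix $z\in Z_N$, let $u_k=\hat g_k^{\mathsf T}(x_k-z)\ge0$, and define

$$\Psi_k=\|x_k-z\|_k^2-\kappa u_k^2 .$$

By the Cauchy–Schwarz inequality,

$$(1-\kappa)u_k^2\le(1-\kappa)\|x_k-z\|_k^2\le\Psi_k. \tag{3.4}$$

We show by induction that $\Psi_k\le R_k^2$ for $k\le N$. This holds for $k=0$ since $z\in\mathcal E_0$. If it holds for some $k<N$, then (3.4) gives

$$u_k\le(1-\kappa)^{-1/2}R_k\le(1+\kappa)R_k. \tag{3.5}$$

By (2.7), $\Psi_{k+1}\le\Psi_k+\Gamma(t_k)$, where

$$\Gamma(t)=(1+\kappa)(u_k-t)^2-(1-\kappa)u_k^2 .$$

We claim that $\Gamma(t_k)\le(1+\kappa)\kappa^2R_k^2$.

*Case 1. $h_k=0$.* Then $t_k=\kappa R_k$, and by (3.5),

$$\Gamma(\kappa R_k)=2\kappa u_k\big[u_k-(1+\kappa)R_k\big]+(1+\kappa)\kappa^2R_k^2\le(1+\kappa)\kappa^2R_k^2 .$$

*Case 2. $h_k\ge1$.* By (1.6), $\kappa R_k\le t_k\le\frac{15}8u_k$. Since $\Gamma$ is convex, it suffices to check the two endpoints. The computation in Case 1 covers the left endpoint. At the right endpoint,

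$$\Gamma\big(\tfrac{15}8u_k\big)=\frac{113\kappa-15}{64}\,u_k^2\le0 .$$

This proves the claim. The bound on $\theta$ gives $(1+\kappa)\kappa^2\le260\,\theta^2\le\theta/(4n)$. Hence $\Psi_{k+1}\le e^{\theta/(4n)}R_k^2=R_{k+1}^2$, and the induction is complete.

By (3.4), $Z_N$ is contained in the ellipsoid $\{z:\|z-x_N\|_N\le(1-\kappa)^{-1/2}R_N\}$. It follows from (2.2) that

$$\Big(\frac{\operatorname{vol}Z_N}{\operatorname{vol}\mathcal E_0}\Big)^{1/n}\le\frac{R_N}{R_0\sqrt{1-\kappa}}\Big(\frac{\det B_0}{\det B_N}\Big)^{1/(2n)}\le\frac1{\sqrt{1-\kappa}}\exp\Big(\frac{\theta N}{8n}-\frac{\theta N}{4n}\Big).$$

Together with (3.1), this gives (3.3).

Finally, the induction applies to $z=x^*$ for every $k$. If $h_k\ge1$, then (1.6) and (3.5) yield

$$\rho^{h_k}=\frac{t_k}{\kappa R_k}\le\frac{15(1+\kappa)}{8\kappa}\le\frac1{8\theta}.$$

This bounds the number $1+h_k$ of evaluations. $\square$

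**Remark.** *Overestimating the radius costs little. If (3.2) is started from a radius $R>R_0$, the same proof, with the same set $Z_N$, gives (3.3) multiplied by $R/R_0$.*

For $\theta=1/(1100n)$, an iteration requires $O(\log(n+1))$ evaluations and $O(n^2)$ arithmetic operations. For smooth, strongly convex functions, the condition number now appears only in the constant in front of the rate.

**Corollary 3.2.** *Suppose that $f$ is strongly convex with modulus $1/\gamma$ and $\nabla f$ is Lipschitz continuous on $\Re^n$ with constant $L$. If $H_0=I$, $R_0=\gamma\|g_0\|$, $\theta=1/(1100n)$, and the trial steps are given by (3.2), then*

$$\epsilon_N\le184\,(\gamma L)^2\exp\Big(-\frac N{8800\,n^2}\Big)(f_0-f^*).$$

*Proof.* Strong convexity implies $\|x_0-x^*\|\le R_0$. The Lipschitz condition implies $V\le2LR_0^2$ and $\|g_0\|^2\le2L(f_0-f^*)$. Hence $V\le4(\gamma L)^2(f_0-f^*)$, and (3.3) applies. $\square$

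In Theorem 3.1, $\theta$ tends to zero as $n$ grows. We now remove this restriction by changing only the trial step. The line search keeps an auxiliary ellipsoid

$$\mathcal E=\{c+\Sigma^{1/2}v:\|v\|\le1\},$$

with $c=x_0$ and $\Sigma=R_0^2H_0$ initially. For $g\neq0$, let $w(g)=(g^{\mathsf T}\Sigma g)^{1/2}/(4n)$. A *cut* along $g$ is the replacement

$$c\leftarrow c-b\,\frac{\Sigma g}{(g^{\mathsf T}\Sigma g)^{1/2}},\qquad\Sigma\leftarrow\Big(1+\frac1{2n^2}\Big)\Big(\Sigma-\frac1{n+1}\frac{\Sigma gg^{\mathsf T}\Sigma}{g^{\mathsf T}\Sigma g}\Big),\qquad b=\frac{4n-1}{8n(n+1)}.$$

This is a version of the shallow cut in the ellipsoid method [2, 20]. To *clear the level* $\ell$ at $x_k$ means to repeat cuts along $g_k$ until

$$g_k^{\mathsf T}(x_k-c)\ge\ell+w(g_k). \tag{3.17}$$

No cut is made if this inequality already holds.

**Adaptive Trial Step.** In iteration $k$:

- (a) Clear the level $0$ at $x_k$.
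- (b) Perform the line search with $\bar\alpha_k=g_k^{\mathsf T}(x_k-c)/|g_k|_k^2$, which is positive by (a).
- (c) If $h_k\ge1$, clear the level $\frac8{15}\alpha_k|g_k|_k^2$ at $x_k$.

The auxiliary ellipsoid influences the iterates only through the scalar $\bar\alpha_k$, and it requires no additional evaluations.

**Lemma 3.3.** *A cut along $g$ has the following properties:*

1. *The new ellipsoid contains every $z\in\mathcal E$ with $g^{\mathsf T}(z-c)\le w(g)$.*
2. *The determinant of $\Sigma$ is multiplied by a factor between $e^{-1/n}$ and $e^{-1/(6n)}$.*
3. *For any point $x$ and any positive definite $B$, the quantity*

$$\Phi(x,B)=(x-c)^{\mathsf T}B(x-c)+\frac{\operatorname{tr}(B\Sigma)}{16n^2}$$

*is multiplied by at most $7$.*

*Proof.* Choose coordinates in which $\mathcal E$ is the unit ball and $g$ points along the first axis. The points in part 1 satisfy $\|z\|^2\le1$ and $(z_1+1)(z_1-\frac1{4n})\le0$. Adding $1/n$ times the second inequality to the first and completing the square gives

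$$\frac{n+1}n(z_1+b)^2+\sum_{i>1}z_i^2\le1+\frac1{4n^2}+\frac{n+1}nb^2\le1+\frac1{2n^2}.$$

This describes the new ellipsoid, which proves part 1.

The factor in part 2 is $(1+\frac1{2n^2})^n/(1+\frac1n)$. Its bounds follow from $(\ln2)/n\le\ln(1+\frac1n)\le1/n$.

For part 3, let $A$ and $T$ be the two terms of $\Phi$. Since $b\le1/(2n)$, the center moves by at most $2\sqrt T$ in the norm defined by $B$. The new value of $\Phi$ is thus at most $(\sqrt A+2\sqrt T)^2+\frac32T\le7(A+T)$. $\square$

**Theorem 3.4.** *Suppose that $f$ is convex, $\mathcal E_0$ contains a minimizer, $0<\theta\le1/300$, and the adaptive trial step is used. Then for all admissible choices of $\varphi_k$ and $\tau_k$, and for every $N$, the iterates of the FLSA satisfy*

$$\epsilon_N\le45\,V\exp\Big(-\frac{\theta N}{77\,n^3}\Big). \tag{3.6}$$

*If $\epsilon_N>0$, then at most $12n^2\ln(45V/\epsilon_N)$ cuts are made up to the end of step* (a) *of iteration $N$, and each of the first $N$ line searches uses at most $1+\log_\rho(10n)$ subgradient evaluations.*

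*Proof.* Consider a cut made while clearing a level $\ell$ at $x_k$, where $k\le N$. By (1.6), every $z\in Z_N$ satisfies $g_k^{\mathsf T}(x_k-z)\ge\ell$. Since the cut is made, $g_k^{\mathsf T}(x_k-c)<\ell+w(g_k)$. Hence $g_k^{\mathsf T}(z-c)<w(g_k)$, and Lemma 3.3 shows that $Z_N$ remains in $\mathcal E$. By (3.1) and part 2 of the lemma, after $J$ cuts we have

$$\epsilon_N\le45\,V\exp\Big(-\frac J{12n^2}\Big). \tag{3.7}$$

This bounds the number of cuts. It also shows that steps (a) and (c) terminate as long as no iterate is optimal.

To obtain (3.6), we show that cuts are frequent. Let $c_k$ and $\Sigma_k$ be the values of $c$ and $\Sigma$ at the end of step (a) of iteration $k$. With these values, define

$$u_k=\hat g_k^{\mathsf T}(x_k-c_k),\qquad\Phi_k=\Phi(x_k,B_k),\qquad\Psi_k=\Phi_k-2\kappa u_k^2 .$$

Step (a) ensures that $u_k\ge w(\hat g_k)$. Since $u_k^2\le\|x_k-c_k\|_k^2$,

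$$\Psi_k\ge(1-2\kappa)\Phi_k\qquad\text{and}\qquad\Psi_k\ge\frac{\operatorname{tr}(B_k\Sigma_k)}{16n^2}. \tag{3.8}$$

Let $j$ be the total number of cuts in step (c) of iteration $k$ and step (a) of iteration $k+1$. We claim that

$$\Psi_{k+1}\le9^j\Psi_k. \tag{3.9}$$

*Case 1. $j=0$.* The ellipsoid is unchanged. Steps (b) and (c) give $u_k\le t_k\le\frac{15}8u_k$. By (2.1), the trace term in $\Phi$ increases by at most

$$\kappa\big(w(\hat g_k)^2+w(\hat g_{k+1})^2\big)\le\kappa(u_k^2+u_{k+1}^2).$$

Adding (2.7) with $z=c_k$, we obtain

$$\Psi_{k+1}\le\Psi_k+\Big[3\kappa-1+\frac{49}{64}(1+\kappa)\Big]u_k^2=\Psi_k+\frac{241\kappa-15}{64}\,u_k^2 .$$

The last term is nonpositive since $\kappa\le4/75$.

*Case 2. $j\ge1$.* Each cut multiplies $\Phi$ by at most $7$. After step (c), the current center satisfies $t_k\le\frac{15}8\hat g_k^{\mathsf T}(x_k-c)$. Hence, by (2.6), replacing $x_k$ by $x_{k+1}$ does not increase $\Phi$. Since $\hat g_i\hat g_i^{\mathsf T}\preceq B_i$ for each $i$, (2.1) implies $(1-\kappa)B_{k+1}\preceq(1+\kappa)B_k$. Combining these facts with (3.8) gives

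$$\Psi_{k+1}\le\Phi_{k+1}\le\frac{7^j(1+\kappa)}{(1-\kappa)(1-2\kappa)}\Psi_k\le\frac54\,7^j\,\Psi_k\le9^j\Psi_k .$$

This proves (3.9).

Let $J$ be the number of cuts up to the end of step (a) of iteration $N$. Before the first cut, $\Phi(x_0,B_0)=nR_0^2/(16n^2)$. By Lemma 3.3, (3.8), and (3.9),

$$\operatorname{tr}(B_N\Sigma_N)\le9^J\,nR_0^2 .$$

As in Powell's analysis of BFGS [13], we compare the trace with the determinant. By (2.2), part 2 of Lemma 3.3, and the arithmetic-geometric mean inequality,

$$\operatorname{tr}(B_N\Sigma_N)\ge n\det(B_N\Sigma_N)^{1/n}\ge nR_0^2\exp\Big(\frac{\theta N}{2n}-\frac J{n^2}\Big).$$

Therefore $\theta N/(2n)\le(1+\ln9)J\le3.2J$. Inserting this in (3.7) gives (3.6).

Finally, $x^*\in\mathcal E$, so in step (b) we have

$$\hat g_k^{\mathsf T}(x_k-x^*)\le u_k+4n\,w(\hat g_k)\le5n\,u_k.$$

If $h_k\ge1$, then (1.6) gives $\rho^{h_k}=t_k/u_k\le10n$. $\square$

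## 4. Comparison with reference value line searches.

It is natural to ask whether a milder form of nonmonotonicity would give the same result. In each of the following schemes, (1.2) is imposed with $C_k\le f(x_0)$:

(i) the monotone line search;

(ii) the scheme of [6], for any memory;

(iii) the scheme of [21], for any averaging weights.

We show that, for the update (1.5), none of them has a rate that depends only on the dimension. For $x=(\xi,\zeta)\in\Re^2$ and $a\ge2$, let

$$f(x)=\zeta+a\max\{0,q(x)\},\qquad q(x)=\tfrac12\xi^2-\zeta. \tag{4.1}$$

This convex function has a valley along the parabola $q=0$. It satisfies $f(x)\ge\xi^2/2$, and $f^*=f(0)=0$. Put $e=(0,1)^{\mathsf T}$ and $\nu(\xi)=\nabla q(x)^{\mathsf T}=(\xi,-1)^{\mathsf T}$. We call $x$ an *inner point* if $q(x)<0$ and a *wall point* otherwise. The subgradient is $g(x)=e$ at inner points and $g(x)=e+a\nu(\xi)$ at wall points. The starting data are $x_0=(-1,1)$ and $H_0=I$, so that $f(x_0)=1$.

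**Theorem 4.1.** *Let $M\ge1$, $a\ge2M$, and $0<\delta<\sigma<1$. For the function* (4.1) *and these starting data, consider any iteration $x_{k+1}=x_k-\alpha_kH_kg_k$ in which $\alpha_k>0$ satisfies* (1.2) *and* (1.3) *with $C_k\le M$. Suppose that $H_k$ is updated by* (1.5) *with arbitrary parameters $\theta=\theta_k\in[0,1)$. Then*

$$f(x_k)\ge\frac18\qquad\text{whenever}\qquad k\le\sqrt{\frac{\delta a}{40M}} .$$

*Proof.* Let $\varepsilon=(10M/(\delta a))^{1/2}$. Write $x_k=(\xi_k,\zeta_k)$, $q_k=q(x_k)$, and $s_k=(\Delta\xi_k,\Delta\zeta_k)$. By (1.2), $f_k\le M$ for every $k$. At wall points, $f=\xi^2/2+(a-1)q$. Hence every iterate satisfies

$$q_k\le2M/a\le\varepsilon^2/5\qquad\text{and}\qquad-1\le\zeta_k\le M. \tag{4.2}$$

Since $q$ is quadratic,

$$q_{k+1}=q_k+\nu(\xi_k)^{\mathsf T}s_k+\tfrac12(\Delta\xi_k)^2. \tag{4.3}$$

By (1.3), $y_k\ne0$. Thus two consecutive iterates cannot both be inner points.

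Define

$$X_k=\max_{j\le k}\xi_j,\qquad l_k=X_k-\xi_k\ge0,\qquad v_k=-H_ke .$$

The vector $v_k$ is the search direction when $x_k$ is an inner point. We show by induction that for $k\le1/(2\varepsilon)$,

$$X_k+l_k\le-1+k\varepsilon\qquad\text{and}\qquad\nu(X_k)^{\mathsf T}v_k\ge0. \tag{4.4}$$

Both inequalities hold for $k=0$. Suppose that they hold for $k$, and that $k+1\le1/(2\varepsilon)$. We first prove that

$$-\varepsilon\le\Delta\xi_k\le2l_k+\varepsilon. \tag{4.5}$$

*Case 1. $x_k$ is a wall point.* Since $f_{k+1}\ge0$, (1.2) gives $-g_k^{\mathsf T}s_k\le M/\delta$. By (4.2), $\Delta\zeta_k\le2M$. Therefore

$$-\nu(\xi_k)^{\mathsf T}s_k=\frac{-g_k^{\mathsf T}s_k+\Delta\zeta_k}a\le\frac{3M}{\delta a}=\frac3{10}\varepsilon^2 .$$

It follows from (4.2), (4.3), and $q_k\ge0$ that $|\Delta\xi_k|\le\varepsilon$, which implies (4.5). It also follows that $q_{k+1}\ge-\frac3{10}\varepsilon^2$.

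*Case 2. $x_k$ is an inner point.* If $k=0$, then $\Delta\xi_0=0$. Otherwise $x_{k-1}$ is a wall point, and $q_k\ge-\frac3{10}\varepsilon^2$ by Case 1. Since $s_k=\alpha_kv_k$, (4.4) gives

$$\nu(\xi_k)^{\mathsf T}s_k=\nu(X_k)^{\mathsf T}s_k-l_k\Delta\xi_k\ge-l_k\Delta\xi_k .$$

By (4.2) and (4.3), $(\Delta\xi_k)^2-2l_k\Delta\xi_k\le\varepsilon^2$, and this implies (4.5).

If $\xi_{k+1}\le X_k$, then $X_{k+1}+l_{k+1}=X_k+l_k-\Delta\xi_k$. If not, then $X_{k+1}+l_{k+1}=X_k-l_k+\Delta\xi_k$. In either case, (4.5) shows that $X_k+l_k$ grows by at most $\varepsilon$. This proves the first inequality in (4.4) for $k+1$. In particular, $X_{k+1}\le-1/2$.

For the second inequality, (1.5) gives $v_{k+1}=(1-\theta_k)v_k+\theta_k\bar v$, where

$$\bar v=-\Big(H_k-\frac{H_ky_ky_k^{\mathsf T}H_k}{y_k^{\mathsf T}H_ky_k}\Big)e .$$

It suffices to show that both $v_k$ and $\bar v$ have nonnegative inner product with $\nu(X_{k+1})$.

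The second component of $v_k$ is negative. If its first component is negative as well, then $\nu(X_{k+1})^{\mathsf T}v_k>0$ because $X_{k+1}<0$. If not, then $\nu(X_{k+1})^{\mathsf T}v_k\ge\nu(X_k)^{\mathsf T}v_k\ge0$.

The vector $\bar v=(\bar v_1,\bar v_2)$ satisfies $y_k^{\mathsf T}\bar v=0$ and $\bar v_2\le0$. If $x_k$ and $x_{k+1}$ are both wall points, then $y_k$ is a nonzero multiple of $(1,0)^{\mathsf T}$. Hence $\bar v_1=0$ and $\nu(X_{k+1})^{\mathsf T}\bar v=-\bar v_2\ge0$. Otherwise $y_k=\pm a\nu(\xi)$ for some $\xi\le X_{k+1}<0$. Then $\bar v_2=\xi\bar v_1$, so that $\bar v_1\ge0$ and

$$\nu(X_{k+1})^{\mathsf T}\bar v=(X_{k+1}-\xi)\bar v_1\ge0 .$$

This completes the induction.

For $k\le1/(2\varepsilon)$, we conclude that $\xi_k\le-1/2$ and $f_k\ge\xi_k^2/2\ge1/8$. $\square$

Schemes (i)–(iii) correspond to $M=1$. For fixed $\delta$, they need $\Omega(\sqrt a)$ iterations to bring the error below $1/8$, however the acceptable steps and the dilation coefficients are selected.

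Now apply Theorem 3.1 to the same function, starting data, and update, with $R_0=2$ and $\theta=1/2200$. On $\mathcal E_0$ we have $V\le6a$. The error therefore falls to $\epsilon$ within $\lceil35200\ln(276a/\epsilon)\rceil$ iterations. As functions of the steepness $a$, the two iteration counts differ exponentially.

The dependence on $M$ in Theorem 4.1 also shows how much nonmonotonicity is required. A search based on (1.2) can match the logarithmic bound in this example only if its reference value is allowed to reach the order of $a/\log^2a$, although the initial value of $f$ is $1$.

We end with the limits of these results. Theorems 3.1 and 3.4 bound the best function value, not every $f_k$. Their constants are large, and we make no claim about practical performance or superlinear convergence. Theorem 4.1 is proved only for the update (1.5). We do not know whether any line search gives a rate depending only on $n$ for the undamped BFGS method, or for the r-algorithm with the large dilation coefficients used in practice.

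## REFERENCES

[1] A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optim. Methods Softw., 35 (2020), pp. 223–242. (An earlier study of the Armijo mechanism in Case 1 of Theorem 4.1, for steepest descent in a straight valley.)

[2] R. G. Bland, D. Goldfarb, and M. J. Todd, *The ellipsoid method: A survey*, Oper. Res., 29 (1981), pp. 1039–1091.

[3] J. V. Burke, A. S. Lewis, and M. L. Overton, *The speed of Shor's R-algorithm*, IMA J. Numer. Anal., 28 (2008), pp. 711–720.

[4] F. E. Curtis, D. P. Robinson, and B. Zhou, *A self-correcting variable-metric algorithm framework for nonsmooth optimization*, IMA J. Numer. Anal., 40 (2020), pp. 1154–1187.

[5] Y. H. Dai, *On the nonmonotone line search*, J. Optim. Theory Appl., 112 (2002), pp. 315–330.

[6] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

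[7] J. Guo and A. S. Lewis, *Rescaling nonsmooth optimization using BFGS and Shor updates*, preprint, arXiv:1802.06453, 2018.

[8] Q. Jin, R. Jiang, and A. Mokhtari, *Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search*, in Advances in Neural Information Processing Systems 37, 2024.

[9] Q. Jin and A. Mokhtari, *Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance*, preprint, 2025.

[10] A. S. Lewis and M. L. Overton, *Nonsmooth optimization via quasi-Newton methods*, Math. Program., 141 (2013), pp. 135–163.

[11] L. Lukšan and J. Vlček, *Globally convergent variable metric method for convex nonsmooth unconstrained minimization*, J. Optim. Theory Appl., 102 (1999), pp. 593–613.

[12] S. S. Oren and D. G. Luenberger, *Self-scaling variable metric (SSVM) algorithms, Part I*, Management Sci., 20 (1974), pp. 845–862.

[13] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM-AMS Proc. 9, AMS, Providence, RI, 1976, pp. 53–72.

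[14] M. J. D. Powell, *A fast algorithm for nonlinearly constrained optimization calculations*, in Numerical Analysis, Lecture Notes in Math. 630, Springer, Berlin, 1978, pp. 144–157.

[15] A. Rodomanov and Y. Nesterov, *Subgradient ellipsoid method for nonsmooth convex problems*, Math. Program., 199 (2023), pp. 305–341.

[16] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[17] N. Z. Shor and N. G. Zhurbenko, *A minimization method using the operation of extension of the space in the direction of the difference of two successive gradients*, Cybernetics, 7 (1971), pp. 450–459.

[18] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Program., 73 (1996), pp. 291–341.

[19] Y. Xie, *BFGS on convex nonsmooth functions: Convergence and failure*, preprint, arXiv:2612.39599, 2026.

[20] D. B. Yudin and A. S. Nemirovskii, *Informational complexity and efficient methods for the solution of convex extremal problems*, Ekonom. i Mat. Metody, 12 (1976), pp. 357–369 (in Russian).

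[21] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim., 14 (2004), pp. 1043–1056.

[22] *Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data*, preprint, arXiv:2612.20730, 2026.
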